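\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
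\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\title{Null controllability of backward stochastic parabolic systems\\ by one scalar control in any dimension,\\ under local analyticity and bracket conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of backward stochastic parabolic equations of second or fourth order, coupled through both the state and the martingale integrand. The control is a single real-valued process multiplying a fixed spatial profile. We assume that near a point $x_0$ the coefficients are deterministic, time independent and analytic, and that the noise matrix is diagonalizable there, with eigenvalues of constant multiplicity that satisfy a H\"ormander type bracket condition. This requirement on the noise matrix is generic. Under a Kalman type condition, we prove null controllability at any time and in any space dimension for every nonzero profile supported close to $x_0$, including a Dirac mass. The Kalman condition is also necessary when the coefficients are deterministic, time independent and analytic in the whole domain. The result is an effect of the noise: without it, M\"untz's theorem rules out null controllability by a scalar control already for the heat equation in a plane domain.
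\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}_{t\ge0}$ be its augmented natural filtration. For a Banach space $H$, we use the spaces $L^2_{\mathcal F_t}(\Omega;H)$, $L^2_\F(0,T;H)$ and $L^\infty_\F(0,T;H)$ of \cite[Section 2.6]{LZ}. The subscript $\F$ indicates adapted processes.

Let $G\subset\R^n$, $n\ge1$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^4$, with outward normal $\nu$. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. We treat second and fourth order equations together by writing
\[
A=(-\Delta)^m,\qquad m\in\{1,2\}.
\]
Our control system consists of $N\ge1$ backward equations:
\begin{equation}\label{eq.sys}
\left\{\begin{aligned}
&dy-Ay\,dt=\big(Py+SY+u(t)g(x)B\big)dt+Y\,dW(t)&&\text{in }Q,\\
&\partial_\nu^jy=0,\quad 0\le j<m,&&\text{on }\Sigma,\\
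&y(T)=y^T&&\text{in }G.
\end{aligned}\right.
\end{equation}
Here $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^N))$, $B\in\R^N$, and
\[
P\in L^\infty_\F(0,T;L^\infty(G;\R^{N\times N})),\qquad S\in L^\infty_\F(0,T;W^{m,\infty}(G;\R^{N\times N})).
\]
The profile $g$ is a given real distribution with compact support in $G$, for instance a characteristic function or a Dirac mass. The control $u\in L^2_\F(0,T;\R)$ \emph{does not depend on $x$}.

The adjoint system, with $z^0\in L^2(G;\R^N)$, is
\begin{equation}\label{eq.adj}
\left\{\begin{aligned}
&dz+Az\,dt=-P^\top z\,dt-S^\top z\,dW(t)&&\text{in }Q,\\
&\partial_\nu^jz=0,\quad 0\le j<m,&&\text{on }\Sigma,\\
&z(0)=z^0&&\text{in }G.
\end{aligned}\right.
\end{equation}
It has a unique weak solution, which has continuous paths in $L^2(G;\R^N)$ and belongs to $L^2_\F(0,T;H_0^m(G;\R^N))$. If $g\in L^2(G)$, then \eqref{eq.sys} is also well posed (see \cite[Chapters 3 and 4]{LZ}), and It\^o's formula gives
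\begin{equation}\label{eq.dual}
(y(0),z^0)_{L^2(G)}=\E\,(y^T,z(T))_{L^2(G)}-\E\int_0^Tu(t)\la gB,z(t)\ra\,dt .
\end{equation}
We use more singular profiles only when they are supported in an open set where the coefficients are deterministic, time independent and analytic, and only with controls that vanish near $t=0$. By Lemma \ref{lem.ana} below, the right-hand side of \eqref{eq.dual} is then a bounded linear functional of $z^0$. As is customary for pointwise controls, we take \eqref{eq.dual} as the definition of $y(0)\in L^2(G;\R^N)$ in this case.

\begin{definition}
System \eqref{eq.sys} is \emph{null controllable} at time $T$ if every $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^N))$ admits a control $u$ for which $y(0)=0$.
\end{definition}

Our hypothesis on the noise is expressed through the following notion.

\begin{definition}\label{def.br}
For a smooth real or complex function $b$, let $\sA(b)$ be the smallest real algebra of functions that contains $1$ and $b$ and is stable under the map
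\[
f\longmapsto(\nabla f\cdot\nabla f)^m,\qquad \nabla f\cdot\nabla f=\sum_{j=1}^n(\partial_jf)^2.
\]
We say that $b$ satisfies the \emph{bracket condition} at $x_0$ if the vectors $\nabla f(x_0)$, $f\in\sA(b)$, span $\mathbb C^n$ over $\mathbb C$.
\end{definition}

The name comes from the commutator identity \eqref{eq.ad} below. For $n=1$ the condition holds if $b'(x_0)\ne0$. For $n=2$ and real $b$, it holds if $\nabla b(x_0)$ and $\nabla^2b(x_0)\nabla b(x_0)$ are linearly independent.

\begin{assumption}\label{as}
There are a connected open set $O\subset G$ and a point $x_0\in O$ such that:
\begin{enumerate}[\rm(H1)]
\item In $O$, the matrices $P$ and $S$ are deterministic, independent of $t$, and real analytic in $x$.
\item Near $x_0$, $S$ is a finite sum $\sum_ib_i\Pi_i$, where the $b_i$ are complex-valued analytic functions and the $\Pi_i$ are complex analytic matrices with $\sum_i\Pi_i=I$ and $\Pi_i\Pi_j=\delta_{ij}\Pi_i$. The numbers $b_i(x_0)$ are distinct, and each $b_i$ satisfies the bracket condition at $x_0$.
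\end{enumerate}
\end{assumption}

A decomposition $S=\sum_ib_i\Pi_i$ of this kind exists, for example, if $S=bI$ or if $S(x_0)$ has simple eigenvalues. The set $O$ may be arbitrarily small. Outside $O$ the coefficients may be random and time dependent. We also need the following Kalman type condition:
\begin{equation}\label{K}
\begin{gathered}
\text{no proper subspace of $\R^N$ contains $B$ and is invariant}\\
\text{under all the matrices $P(x)$ and $S(x)$, $x\in O$.}
\end{gathered}\tag{K}
\end{equation}

We can now state our main result.

\begin{theorem}\label{thm.main}
Let Assumption \ref{as} hold.
\begin{enumerate}[\rm(i)]
\item Suppose that \eqref{K} holds. There is $r>0$, independent of $T$, such that \eqref{eq.sys} is null controllable at any time $T>0$ for every profile $g\neq0$ of one of the following two types:
\begin{enumerate}[\rm(A)]
\item $\supp g$ is contained in the ball $\BB_r=\{x:|x-x_0|\le r\}\subset O$;
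\item $S=bI$ in $O$, $x_0\in\supp g\subset O$, and for each $x\in\supp g\setminus\{x_0\}$ there is $f\in\sA(b)$ with $f(x)\ne f(x_0)$.
\end{enumerate}
\item Suppose that $O=G$ and that \eqref{K} fails. Then \eqref{eq.sys} is not null controllable for any $g$ and $T$. This remains so if $u(t)g(x)$ is replaced by an arbitrary control in $L^2_\F(0,T;L^2(G))$.
\end{enumerate}
\end{theorem}

Thus, when Assumption \ref{as} holds with $O=G$, the system is null controllable by a scalar control at the point $x_0$ if and only if it is null controllable by a control distributed over all of $G$. The next proposition shows that the bracket, Kalman and separation conditions hold for most noise coefficients.

\begin{proposition}\label{prop.gen}
\begin{enumerate}[\rm(i)]
\item The function $b(x)=\sum_{j=1}^njx_j^2$ satisfies the bracket condition at every point of $(0,\infty)^n$, and $\sA(b)$ separates the points of $(0,\infty)^n$.
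\item Fix $x_0\in G$ and $B\ne0$. In the space of $\R^{N\times N}$-valued polynomials of degree at most $n$, there is an open set of full measure with the following property. If {\rm(H1)} holds and the Taylor polynomial of degree $n$ of $S$ at $x_0$ lies in this set, then {\rm(H2)} and \eqref{K} hold.
\item Fix $x_0\in G$. The real functions $b$ that satisfy the bracket condition at $x_0$, and for which $\sA(b)$ separates $x_0$ from all other points of $\overline G$, form an open dense subset of $C^\infty(\overline G)$.
\end{enumerate}
\end{proposition}

For example, if $G\subset(0,\infty)^n$, then the equation
\[
dy+\Delta y\,dt=\Big(\sum_{j=1}^njx_j^2\,Y+u(t)g(x)\Big)dt+Y\,dW(t),\qquad y|_\Sigma=0,
\]
is null controllable at any time for every nonzero compactly supported distribution $g$. The dependence of the noise coefficient on $x$ is essential, as the following form of a classical obstruction shows.

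\begin{proposition}\label{prop.muntz}
Let $N=1$, let $P$ and $S$ be constants, and let $n\ge2m$. Then \eqref{eq.sys} is not null controllable for any $g$ and $T$.
\end{proposition}

\begin{remark}
Take $m=N=2$, $B=(0,1)^\top$, $P=(p_{ij})$ and $S=(s_{ij})$ with $s_{21}=0$. For $s_{12}=0$ this is the system of Wang \cite{Wang}. He proved its null controllability by a control $u(t,x)$ distributed on an open set on which $p_{12}$ has one sign and is bounded away from zero. He also asked \cite[Remark 1.3]{Wang} whether a coupling through $s_{12}$ alone can be enough.

Suppose that (H1) holds, that $s_{11}(x_0)\ne s_{22}(x_0)$, and that $s_{11}$ and $s_{22}$ satisfy the bracket condition at $x_0$. Condition \eqref{K} says that $p_{12}$ and $s_{12}$ do not both vanish identically in $O$. So for such coefficients the answer is positive, and the control can even be taken scalar and pointwise.
\end{remark}

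\begin{remark}
The separation condition in (B) cannot be omitted. Take $N=1$, $G=(-1,1)$, $P=0$, $S=x^2$ and $g=\chi_{(-1/2,1/2)}$. The bracket condition holds at every $x_0\ne0$, but $\la g,z\ra\equiv0$ for all odd solutions of \eqref{eq.adj}. We do not claim that the bracket condition is necessary, and we do not know whether analyticity can be removed from (H1).
\end{remark}

\begin{remark}
It matters that the controlled equation is backward. If $dy+Ay\,dt=ug\,dt+by\,dW(t)$ is a forward equation, then $\E y$ solves the deterministic equation with the scalar control $\E u$. The obstruction for $n\ge2m$ therefore persists, whatever $b$ is.
\end{remark}

Theorem \ref{thm.main}(i) will be deduced from the following observability estimate for a single sensor.

\begin{theorem}\label{thm.obs}
Let Assumption \ref{as} and \eqref{K} hold, and let $r$ and $g$ be as in Theorem \ref{thm.main}{\rm(i)}. There is $C>0$ such that every solution of \eqref{eq.adj} satisfies
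\[
\E\int_G|z(T)|^2dx\le C\,\E\int_{T/2}^T|\la gB,z(t)\ra|^2dt .
\]
\end{theorem}

Throughout the paper, $C$ stands for a positive constant that may change from one occurrence to the next. It never depends on $z$ or on the parameters $t_0$, $k$ and $s$ used below.

Scalar controls for deterministic parabolic equations go back to the moment method of Fattorini and Russell \cite{FR}. For the heat equation in one dimension, the answer depends on the Fourier coefficients of the profile. In particular, Dolecki \cite{Dol} found that pointwise observation has a minimal time, possibly infinite, determined by the arithmetic of the point. In dimension $n\ge2$, no finite number of scalar controls suffices; see \cite{AI}. For deterministic systems with fewer controls than equations we refer to the survey \cite{AKBGT}.

Null controllability of backward stochastic parabolic equations by distributed controls was proved in \cite{BRT,TZ}. Pairs of equations with one distributed control were treated in \cite{LiLu} for second order and in \cite{Wang} for fourth order. The work closest to ours is that of Fadili \cite{Fad}. For $m=1$, constant matrices and a distributed control, he showed that null controllability is equivalent to \eqref{K}. In finite dimensions this condition is due to Peng \cite{Peng}. The introduction of \cite{Fad} also describes a result of Fadili and Maniar on two equations coupled through the martingale integrand. Analytic noise coefficients were used by L\"u and Wang \cite{LW} for a different problem, the distributed control of a forward equation on the torus. We know of no earlier null controllability result for stochastic parabolic equations of this type with a scalar control and a fixed profile in dimension $n\ge2m$.

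The idea of the proof is the following. Put
\[
L=A+P^\top,\qquad M=S^\top,\qquad\text{so that}\quad dz=-Lz\,dt-Mz\,dW(t).
\]
If $\la gB,z\ra$ vanishes, so do its drift and its martingale part. By induction, $\la gB,wz\ra$ vanishes for every word $w$ in the letters $L$ and $M$. For matrices, this is the argument behind the rank condition in \cite{Peng,Fad}. Here the letters are differential operators, and under the bracket condition their words determine the whole Taylor series of $z$ at $x_0$. The commutators involved are familiar from nonlinear filtering \cite{Oco} and from saturation arguments in bilinear control \cite{DN}.

This reasoning gives only unique continuation, and the difficulty is to quantify it. Inequalities that separate the drift from the martingale part, such as Norris's lemma \cite{Nor}, lose a fixed fraction of the H\"older exponent at each step. Such a loss is much too large for our purpose. We prove a higher order inequality in which words of length $k$ cost only a factor $k^{Ck}$. It leads to the following estimate, which is the main step of the paper. Write
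\[
\cE(t)=\Big(\E\int_G|z(t)|^2dx\Big)^{1/2},\qquad \cJ=\Big(\E\int_{T/2}^T|\la gB,z(t)\ra|^2dt\Big)^{1/2}.
\]

\begin{theorem}\label{thm.int}
Let Assumption \ref{as} and \eqref{K} hold. There is $r>0$, independent of $T$, with the following property. For every $g\ne0$ of type {\rm(A)} or {\rm(B)} and every $\eta>0$, there is $k_0$ such that
\begin{equation}\label{eq.int}
\Big(\E\int_{t_0+1/k}^{T-1/k}\int_{\BB_r}|z|^2dx\,dt\Big)^{1/2}\le e^{k^{1+\eta}}\cJ+e^{-k}\cE(t_0)
\end{equation}
for all $k\ge k_0$, all $t_0\in[T/2,3T/4]$ and all solutions of \eqref{eq.adj}.
\end{theorem}

Section \ref{sec.2} collects preliminary estimates. Theorem \ref{thm.int} is proved in Section \ref{sec.3}, and is combined with a Carleman estimate in Section \ref{sec.4} to give Theorem \ref{thm.obs}. Section \ref{sec.5} contains the proofs of Theorem \ref{thm.main} and Proposition \ref{prop.muntz}. The two appendices prove an interior analyticity estimate and Proposition \ref{prop.gen}.

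\section{Preliminary results}\label{sec.2}

It\^o's formula and Gronwall's inequality give
\begin{equation}\label{eq.energy}
\cE(t_2)\le C\cE(t_1),\qquad 0\le t_1\le t_2\le T.
\end{equation}

We need the following known Carleman estimate.

\begin{lemma}\label{lem.carl}
Let $G_0\subset G$ be open and nonempty. There are a continuous function $\mu\le0$ on $[T/4,3T/4]\times\overline G$ and constants $C,s_0>0$ with the following property. Let $\varphi,H\in L^2_\F(0,T;H_0^m(G))$ and $F\in L^2_\F(0,T;L^2(G))$ vanish for $t\notin[T/4,3T/4]$ and satisfy $d\varphi+A\varphi\,dt=F\,dt+H\,dW(t)$. Then, for $s\ge s_0$,
\begin{align*}
\sum_{j=0}^ms^{3m-2j}\,\E\int_Qe^{2s\mu}|\nabla^j\varphi|^2dx\,dt
&\le Cs^{4m-1}\E\int_0^T\!\!\int_{G_0}e^{2s\mu}\varphi^2dx\,dt\\
&\quad+C\,\E\int_Qe^{2s\mu}\Big(F^2+\sum_{j=0}^ms^{3m-2j-1}|\nabla^jH|^2\Big)dx\,dt .
\end{align*}
\end{lemma}

For $m=1$ this is the estimate for forward equations of Tang and Zhang \cite{TZ} (see also \cite{Liu}), and for $m=2$ it is \cite[Theorem 1.3]{Wang}. We have fixed the second large parameter in these estimates. Their remaining weight factors are bounded above and below on $[T/4,3T/4]\times\overline G$, and have been absorbed in $C$.

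In the rest of this section and in Section \ref{sec.3}, (H1) is assumed. The next lemma is proved in Appendix \ref{app.A}.

\begin{lemma}\label{lem.ana}
Let $K\subset O$ be compact. There are constants $C$ and $C_K$, the latter independent of $T$, such that
\[
\Big(\E\int_{t_0+1/k}^T\sup_K|\partial^\alpha z(t)|^2dt\Big)^{1/2}\le C(C_Kk)^{|\alpha|+n}\cE(t_0)
\]
for all integers $k\ge1$, all $|\alpha|\le k$, all $t_0\in[0,T-1/k)$ and all solutions of \eqref{eq.adj}.
\end{lemma}

From now on $t_0\in[T/2,3T/4]$ is arbitrary. For a process $X$, an interval $J$ and a real number $k\ge2$, set
\[
\|X\|_J=\Big(\E\int_J|X(t)|^2dt\Big)^{1/2},\qquad J_k=(t_0+1/k,\,T-1/k),\qquad [X]_k=\|X\|_{J_k}.
\]
The seminorm $[X]_k$ is nondecreasing in $k$.

For a compact set $K\subset O$ and an integer $d\ge1$, let $\cH_d(K)$ be the set of $\gamma\in H^{-d}(\R^n;\R^N)$ with support in $K$ and norm at most $1$. For any compact neighborhood $K'$ of $K$,
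\begin{equation}\label{eq.pair}
|\la\gamma,v\ra|\le C|v|_{C^d(K')},\qquad\gamma\in\cH_d(K),
\end{equation}
where $|v|_{C^d(K')}=\max_{|\alpha|\le d}\sup_{K'}|\partial^\alpha v|$.

An \emph{operator near $K$} is a differential operator $D=\sum_\alpha a_\alpha(x)\partial^\alpha$ whose coefficients are complex $N\times N$ matrices, analytic in a neighborhood of $K$. Scalar functions and scalar operators are identified with multiples of $I$. If the coefficients extend holomorphically to an open set $\cU\subset\mathbb C^n$, we put $\|D\|_\cU=\sum_\alpha\sup_\cU|a_\alpha|$, using the operator norm for matrices.

\begin{lemma}\label{lem.crude}
Let $K\subset O$ be compact, let $\cU\subset\mathbb C^n$ be an open neighborhood of $K$, and let $d,p\ge1$ be integers. There is $C$ such that
\[
[\la\gamma,D_1\cdots D_jz\ra]_k\le k^{Ck}\,\|D_1\|_\cU\cdots\|D_j\|_\cU\,\cE(t_0)
\]
for $k\ge2$, $j\le k$, $\gamma\in\cH_d(K)$, and operators $D_i$ of order at most $p$ with coefficients holomorphic in $\cU$.
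\end{lemma}

\begin{proof}
Choose $\rho>0$ so that the closed complex $2\rho$-neighborhood of $K$ lies in $\cU$ and its real points lie in $O$. Let $|\beta|\le d$. Form the product $\partial^\beta D_1\cdots D_j$ from right to left, reducing the radius of the neighborhood by $\rho/(k+1)$ at each step. By the Leibniz rule and Cauchy's inequalities, composition on the left with $D_i$ multiplies the norm by at most $(Ck)^p\|D_i\|_\cU$. Hence the product has norm at most $(Ck)^{pk+d}\prod_i\|D_i\|_\cU$ on the $\rho$-neighborhood of $K$. Its order is at most $pk+d$. It remains to apply \eqref{eq.pair}, and Lemma \ref{lem.ana} with $\lceil pk+d\rceil$ in place of $k$.
\end{proof}

Finally, a polynomial $q$ of degree at most $p$ with values in a Hilbert space satisfies
\begin{equation}\label{eq.markov}
|q'(0)|\le\frac{2p^2}\tau\max_{[0,\tau]}|q|,\qquad |q(0)|^2\le\frac{(p+1)^2}\tau\int_0^\tau|q(\theta)|^2d\theta .
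\end{equation}
The first inequality is Markov's \cite{BE}, and the second follows by expanding $q$ in Legendre polynomials. The vector case reduces to the real one by taking scalar products with unit vectors.

\section{Proof of the interpolation estimate}\label{sec.3}

We first show how to add one letter to a word. For deterministic functions, inequalities of this kind are classical and are associated with Landau, Kolmogorov and Gorny.

\begin{lemma}\label{lem.step}
Let $K\subset O$ be compact and $\gamma\in\cH_d(K)$. For a noncommutative polynomial $D$ in $L$ and $M$, put $X_D=\la\gamma,Dz\ra$. Let $J=(t_1,t_2)$ with $0<t_1<t_2\le T$, let $p\ge1$ be an integer, let $0<\tau\le1$, and put $J'=(t_1+\tau,t_2-\tau)$. Then
\begin{equation}\label{eq.step}
\max\big\{\|X_{DL}\|_{J'},\|X_{DM}\|_{J'}\big\}\le\frac{2p^2}\tau\Big(\|X_D\|_J+\tau^{p+1}\|X_{DL^{p+1}}\|_J\Big).
\end{equation}
\end{lemma}

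\begin{proof}
We may assume that $J'\neq\emptyset$. By mollification and Lemma \ref{lem.ana}, we may also assume that $\gamma\in C_0^\infty(O;\R^N)$. The weak form of \eqref{eq.adj} then gives
\[
dX_D=-X_{DL}\,dt-X_{DM}\,dW(t)
\]
for every $D$. Let
\[
U(\theta)=\sum_{i=0}^p\frac{(-\theta L)^i}{i!},\qquad\text{so that}\qquad U'(\theta)+U(\theta)L=\frac{(-\theta)^p}{p!}L^{p+1}.
\]
Let $0\le\theta\le\tau$ and $t\in(t_1,t_2-\theta)$. Applying It\^o's formula to $\sigma\mapsto X_{DU(t+\theta-\sigma)}(\sigma)$ on $[t,t+\theta]$, we get
\begin{equation}\label{eq.ito}
\begin{aligned}
&X_D(t+\theta)+\int_t^{t+\theta}\frac{(\sigma-t-\theta)^p}{p!}X_{DL^{p+1}}(\sigma)\,d\sigma\\
&\qquad=X_{DU(\theta)}(t)-\int_t^{t+\theta}X_{DU(t+\theta-\sigma)M}(\sigma)\,dW(\sigma).
\end{aligned}
\end{equation}
Denote by $\Theta$ the sum in parentheses in \eqref{eq.step}. By Minkowski's inequality, the left-hand side of \eqref{eq.ito} has norm at most $\Theta$ in $L^2(\Omega\times(t_1,t_2-\theta))$. The two terms on the right are orthogonal in $L^2(\Omega)$, because the first is $\mathcal F_t$-measurable. So each of them has norm at most $\Theta$. For the first term this gives
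\begin{equation}\label{eq.first}
\|X_{DU(\theta)}\|_{J'}\le\Theta,\qquad0\le\theta\le\tau.
\end{equation}
For the second term we take $\theta=\tau$ and use It\^o's isometry. Since $(t_1+\tau-\theta',t_2-\theta')\supset J'$ for $0\le\theta'\le\tau$, we obtain
\begin{equation}\label{eq.second}
\int_0^\tau\|X_{DU(\theta')M}\|_{J'}^2\,d\theta'\le\int_0^\tau\!\!\int_{t_1}^{t_2-\tau}\E\big|X_{DU(\theta')M}(t+\tau-\theta')\big|^2dt\,d\theta'\le\Theta^2.
\end{equation}
The maps $\theta\mapsto X_{DU(\theta)}$ and $\theta\mapsto X_{DU(\theta)M}$ are polynomials of degree at most $p$ with values in $L^2(\Omega\times J')$. The derivative of the first at $0$ is $-X_{DL}$, and the value of the second at $0$ is $X_{DM}$. Hence \eqref{eq.step} follows from \eqref{eq.markov}, \eqref{eq.first} and \eqref{eq.second}.
\end{proof}

A \emph{word} of length $j$ in a set $\cD$ of operators is a product of $j$ elements of $\cD$. The empty word is $I$. The \emph{mass} of a linear combination of words is the sum of the moduli of its coefficients.

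\begin{definition}\label{def.adm}
Let $K\subset O$ be compact. A finite set $\cD$ of operators near $K$ is \emph{admissible on $K$} if, for every $\eta>0$ and $d\ge1$, there is $k_0$ such that
\begin{equation}\label{eq.adm}
[\la\gamma,wz\ra]_k\le e^\kappa[\la\gamma,z\ra]_\kappa+e^{-k}\cE(t_0),\qquad\kappa=k^{1+\eta},
\end{equation}
for all real $k\ge k_0$, all words $w$ in $\cD$ of length at most $k$, all $\gamma\in\cH_d(K)$, and all $t_0$ and $z$.
\end{definition}

We keep the notation $\kappa=k^{1+\eta}$ throughout this section.

\begin{proposition}\label{prop.LM}
The set $\{L,M\}$ is admissible on every compact set $K\subset O$.
\end{proposition}

\begin{proof}
Let $w$ be a word of length $j\le k$, and let $w_i$ be the product of its first $i$ letters. Then $w_{i+1}$ is $w_iL$ or $w_iM$. Take $p=\lceil2k\rceil$. The words $w_iL^{p+1}$ have length at most $5k$. By Lemma \ref{lem.crude}, there is a constant $C_*>0$ such that
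\[
[X_{w_iL^{p+1}}]_{2k}\le k^{C_*k}\cE(t_0),\qquad0\le i\le j.
\]
Put $a=C_*+4$, $\tau=k^{-a}$ and $\Lambda=2p^2/\tau$. For large $k$ we have $2\le\Lambda\le k^{a+3}$ and $k\tau\le1/(2k)$. Let $J^{(i)}$ be the interval $J_{2k}$ shortened by $i\tau$ at each end. It contains $J_k$ for $i\le k$. Lemma \ref{lem.step} gives
\[
\|X_{w_{i+1}}\|_{J^{(i+1)}}\le\Lambda\Big(\|X_{w_i}\|_{J^{(i)}}+k^{(C_*-2a)k}\cE(t_0)\Big).
\]
We iterate this inequality and use $\sum_{i=1}^j\Lambda^i\le2\Lambda^k$. Since $(a+3)+(C_*-2a)=-1$, we arrive at
\[
[X_w]_k\le k^{(a+3)k}[\la\gamma,z\ra]_{2k}+2k^{-k}\cE(t_0).
\]
This implies \eqref{eq.adm} for large $k$.
\end{proof}

Because $\eta$ is arbitrary, \eqref{eq.adm} extends to longer words and to their linear combinations.

\begin{lemma}\label{lem.comb}
Let $\cD$ be admissible on $K$, and let $\eta>0$ and $d\ge1$. For all large $k$, we have
\[
[\la\gamma,Dz\ra]_k\le e^{\kappa}[\la\gamma,z\ra]_\kappa+e^{-2k}\cE(t_0)
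\]
for every $\gamma\in\cH_d(K)$ and every linear combination $D$, of mass at most $\exp(k\log^2k)$, of words in $\cD$ of length at most $k\log^2k$.
\end{lemma}

\begin{proof}
Apply \eqref{eq.adm} to each word, with $k'=2k\log^2k$ and $\eta/2$ in place of $k$ and $\eta$. For large $k$ we have $k'/2+(k')^{1+\eta/2}\le\kappa$ and $k'/2\ge2k$, and the claim follows.
\end{proof}

Next we enlarge the set of letters.

\begin{lemma}\label{lem.closure}
Let $\cD$ be admissible on $K$. Then $\cD\cup\{D\}$ is admissible on $K$ in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $D$ is a finite complex linear combination of words in $\cD$;
\item $D=\sum_\alpha c_\alpha M_1^{\alpha_1}\cdots M_l^{\alpha_l}$, where $M_1,\dots,M_l\in\cD$ have order zero and $\sum_\alpha|c_\alpha|\rho^{|\alpha|}<\infty$ for some $\rho>\max_i\max_K|M_i|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a word of length at most $k$ in $\cD\cup\{D\}$. In case (a), $w$ is a combination of mass at most $C^k$ of words in $\cD$ of length at most $Ck$. So Lemma \ref{lem.comb} applies.

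In case (b), write $D=\sum_{j\ge0}D_j$, where $D_j$ collects the terms with $|\alpha|=j$. The combination $D_j$ has mass at most $C\rho^{-j}$. There are $\theta\in(0,1)$ and a complex neighborhood $\cU$ of $K$ such that $\|D_j\|_\cU\le C\theta^j$ and all elements of $\cD$ have finite norm on $\cU$.

Suppose that $D$ occurs $q\le k$ times in $w$. For $\mathbf j=(j_1,\dots,j_q)$, let $w_{\mathbf j}$ be obtained from $w$ by replacing the $i$-th occurrence of $D$ by $D_{j_i}$. By Lemma \ref{lem.crude}, $\la\gamma,wz\ra=\sum_{\mathbf j}\la\gamma,w_{\mathbf j}z\ra$ in $L^2(\Omega\times J_k)$. We split this sum according to the \emph{total} degree $|\mathbf j|=j_1+\dots+j_q$, at the level $k_*=k\log^{3/2}k$. For large $k$, Lemma \ref{lem.crude} gives
\[
\sum_{|\mathbf j|>k_*}[\la\gamma,w_{\mathbf j}z\ra]_k\le k^{Ck}\sum_{|\mathbf j|>k_*}\theta^{|\mathbf j|}\cE(t_0)\le\frac{k^{Ck}\theta^{k_*/2}}{(1-\theta^{1/2})^{k}}\cE(t_0)\le e^{-2k}\cE(t_0).
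\]
There are at most $2^{k+k_*}$ indices with $|\mathbf j|\le k_*$. Hence $\sum_{|\mathbf j|\le k_*}w_{\mathbf j}$ is a combination of mass at most $C^{k+k_*}$ of words in $\cD$ of length at most $k+k_*$. Lemma \ref{lem.comb} applies to it, and \eqref{eq.adm} follows.
\end{proof}

We say that an operator is \emph{generated on $K$} if it belongs to a set obtained from $\{L,M\}$ by finitely many enlargements of types (a) and (b). Such operators form an algebra, and they are also generated on every compact subset of $K$. Enlargements can be performed one after another, and a subset of an admissible set is admissible. Therefore, by Proposition \ref{prop.LM} and Lemma \ref{lem.closure},
\begin{equation}\label{eq.gen}
\text{every finite set of operators generated on $K$ is admissible on $K$.}
\end{equation}

For a scalar function $f$, write $\ad_fD=Df-fD$. Since $P^\top$ commutes with $f$, the Leibniz rule gives
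\begin{equation}\label{eq.ad}
\ad_f^{2m}L=(-1)^m(2m)!\,(\nabla f\cdot\nabla f)^m,\qquad \ad_{x_j}^{2m-1}L=(-1)^m(2m)!\,\partial_j .
\end{equation}
In the rest of this section we translate the coordinates so that $x_0=0$.

\begin{lemma}\label{lem.coord}
Under Assumption \ref{as}, there is $r_0>0$ such that $\BB_{r_0}\subset O$ and the following operators are generated on $\BB_{r_0}$: the coordinates $x_j$, the derivatives $\partial_j$, and all the matrices $\partial^\alpha P^\top$ and $\partial^\alpha S^\top$.
\end{lemma}

\begin{proof}
In this proof, ``generated'' means generated on some ball centered at $0$. By (b), a convergent power series in generated operators of order zero that vanish at $0$ is generated.

Fix an index $i$ in (H2) and put $\Pi=\Pi_i^\top$. Choose a polynomial $q$ with $q(b_i(0))=1$ and $q(b_j(0))=-1$ for $j\ne i$. Let $E=q(M)=\sum_jq(b_j)\Pi_j^\top$. Then $E^2-I$ vanishes at $0$, and near $0$
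\[
2\Pi-I=E\,\big(I+(E^2-I)\big)^{-1/2},
\]
where the last factor is given by the binomial series. Thus $\Pi$ and $b_i\Pi=M\Pi$ are generated.

The scalar functions $f$ for which $f\Pi$ is generated form an algebra containing $1$ and $b_i$. For every operator $D$, the commutator of $\Pi D\Pi$ with $f\Pi$ is $\Pi(\ad_fD)\Pi$. We apply this $2m$ times, starting from $D=L$. By \eqref{eq.ad}, the algebra is stable under $f\mapsto(\nabla f\cdot\nabla f)^m$. Hence it contains $\sA(b_i)$.

Choose $f_1,\dots,f_n\in\sA(b_i)$ whose gradients at $0$ form a basis of $\mathbb C^n$. By the holomorphic inverse function theorem, $x_j$ is, near $0$, a convergent power series without constant term in the functions $f_l-f_l(0)$. Substituting the operators $(f_l-f_l(0))\Pi$ in this series, we see that $x_j\Pi$ is generated. Summing over $i$, we find that $x_1,\dots,x_n$ are generated on some ball $\BB_{r_0}\subset O$.

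Only (a) is needed for the remaining operators, so the ball does not shrink further. The derivatives $\partial_j$ are generated by \eqref{eq.ad}. Hence so are $A$ and $P^\top=L-A$. Commutators of $P^\top$ and $S^\top$ with the $\partial_j$ give all their derivatives.
\end{proof}

We can now recover $z$ on a ball from a sensor with small support.

\begin{proposition}\label{prop.taylor}
Let Assumption \ref{as} and \eqref{K} hold. There is $r>0$, independent of $T$, with the following property. Fix a polynomial $\pi$, an integer $d\ge1$, and $c,\eta>0$. For all large $k$, we have
\begin{equation}\label{eq.taylor}
\big[|z|_{L^2(\BB_r)}\big]_k\le e^\kappa[\la hB,z\ra]_\kappa+e^{-k}\cE(t_0)
\end{equation}
for every real distribution $h$ such that $hB\in\cH_d(\BB_r)$ and $|\la h,\pi\ra|\ge c$.
\end{proposition}

\begin{proof}
{\bf Step 1}. We choose $r$. Let $V$ be the smallest subspace of $\R^N$ that contains $B$ and is invariant under all $\partial^\alpha P(0)$ and $\partial^\alpha S(0)$. Since $P$ and $S$ are analytic and $O$ is connected, $V$ is invariant under $P(x)$ and $S(x)$ for all $x\in O$. So $V=\R^N$ by \eqref{K}. Hence there are finite, possibly empty, products $R_1,\dots,R_N$ of matrices $\partial^\alpha P$ and $\partial^\alpha S$ such that $R_1(0)B,\dots,R_N(0)B$ is a basis of $\R^N$.

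Put $v_l=R_l^\top z$. By Lemma \ref{lem.ana}, the Leibniz rule and the analyticity of $R_l$, there is $C_1\ge1$, independent of $T$, such that
\begin{equation}\label{eq.vl}
\big[|v_l|_{C^j(\BB_{r_0})}\big]_j\le C(C_1j)^j\cE(t_0),\qquad j\ge2.
\end{equation}
Here factors polynomial in $j$ have been absorbed in $C_1^j$. Fix $r\le r_0/2$ so small that $6enC_1r\le e^{-3}$ and that $R_1(\xi)B,\dots,R_N(\xi)B$ is a basis for every $\xi\in\BB_r$.

{\bf Step 2}. We approximate evaluation at a point $\xi\in\BB_r$ by a differential operator. Let $q=\lceil k\rceil\ge d+1$ and
\[
\mathcal T_\xi=\sum_{|\alpha|\le q}\frac{(\xi-x)^\alpha}{\alpha!}\partial^\alpha .
\]
For a smooth function $v$ we have $(\mathcal T_\xi v)(\xi)=v(\xi)$. When $\mathcal T_\xi v$ is differentiated, the sum telescopes:
\[
\partial_j(\mathcal T_\xi v)=\sum_{|\alpha|=q}\frac{(\xi-x)^\alpha}{\alpha!}\partial^\alpha\partial_jv .
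\]
On $\BB_{2r}$ we have $|\xi-x|\le3r\le1$. Also, $\sum_{|\alpha|=q}1/\alpha!=n^q/q!$. It follows that
\[
|\mathcal T_\xi v-v(\xi)|_{C^d(\BB_{2r})}\le Cq^d\,\frac{n^q(3r)^{q-d}}{q!}\,|v|_{C^{q+d+1}(\BB_{r_0})}.
\]
We use \eqref{eq.vl} with $j=q+d+1\le2q$, together with $q^q\le e^qq!$. For large $k$, uniformly in $\xi$, this gives
\begin{equation}\label{eq.rem}
\big[|\mathcal T_\xi v_l-v_l(\cdot,\xi)|_{C^d(\BB_{2r})}\big]_k\le Cq^{2d+1}(6enC_1r)^q\cE(t_0)\le e^{-2k}\cE(t_0).
\end{equation}

{\bf Step 3}. The operator $\pi\mathcal T_\xi R_l^\top$ is a combination of words of length at most $2q+2$ in the letters $\pi$, $x_j$, $\partial_j$ and $R_l^\top$. Its mass is at most $\sum_\alpha2^{|\alpha|}/\alpha!=e^{2n}$. By Lemma \ref{lem.coord} and \eqref{eq.gen}, these letters form an admissible set on $\BB_r$. We have the identity
\[
\la h,\pi\ra\,\big(R_l(\xi)B\big)\cdot z(t,\xi)=\la hB,\pi\mathcal T_\xi R_l^\top z(t)\ra-\big\la hB,\pi\big(\mathcal T_\xi v_l(t)-v_l(t,\xi)\big)\big\ra .
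\]
We estimate the first term on the right by Lemma \ref{lem.comb}, with $\eta/2$ in place of $\eta$, and the second by \eqref{eq.pair} and \eqref{eq.rem}. Since the vectors $R_l(\xi)B$ form a basis depending continuously on $\xi\in\BB_r$, we obtain
\[
[z(\cdot,\xi)]_k\le Ce^{k^{1+\eta/2}}[\la hB,z\ra]_\kappa+Ce^{-2k}\cE(t_0),\qquad\xi\in\BB_r .
\]
Squaring and integrating in $\xi$ gives \eqref{eq.taylor} for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.int}]
Take $r$ from Proposition \ref{prop.taylor}, and put $K=\supp g$. After multiplying $g$ by a small positive constant, we may assume that $gB\in\cH_d(K)$ for some $d$. Since $t_0\ge T/2$, we have $[\la gB,z\ra]_k\le\cJ$ for every $k$.

If $g$ is of type (A), there is a polynomial $\pi$ with $\la g,\pi\ra\ne0$, because polynomials are dense in $C^\infty(\R^n)$. Then \eqref{eq.int} follows from \eqref{eq.taylor} with $h=g$. In the rest of the proof, $g$ is of type (B).

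{\bf Step 1}. We construct approximate cut-off functions in $\sA(b)$. Note that $b$ is real. By the bracket condition, the separation condition and the compactness of $K$, we can find a map $\Phi=(f_1,\dots,f_l)$ with components in $\sA(b)$, a radius $\rho\le r/2$, and a compact neighborhood $K'\subset O$ of $K\cup\BB_\rho$, such that:
\begin{itemize}
\item $\Phi'=(f_1,\dots,f_n)$ is a diffeomorphism on a neighborhood of $\BB_\rho$;
\item the origin is the only zero of $\Phi$ in $K'$, and $|\Phi|\le1/2$ on $K'$.
\end{itemize}
Choose $\delta\in(0,1/4)$ with $|\Phi|\ge2\delta$ on $K'\setminus\BB_\rho$. Since $0\in\supp g$, there is a real function $\psi\in C_0^\infty(\{|x|<\rho,\ |\Phi(x)|<\delta/2\})$ with $\la g,\psi\ra\ne0$. We scale it so that $|\psi gB|_{H^{-d}}\le1/2$.

Let $\chi\in C_0^\infty(\{\zeta\in\R^l:|\zeta|<\delta\})$ equal $1$ for $|\zeta|\le\delta/2$. Extend $\psi\circ(\Phi')^{-1}$ by zero, and set
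\[
\Psi(\zeta)=\chi(\zeta)\,\psi\circ(\Phi')^{-1}(\zeta_1,\dots,\zeta_n).
\]
Then $\Psi\circ\Phi=\psi$ on $K'$. Consider the Landau polynomials
\[
\Psi_j(\zeta)=c_j\int_{\R^l}\Psi(\zeta')\big(1-|\zeta-\zeta'|^2\big)^jd\zeta',\qquad c_j^{-1}=\int_{|\zeta|<1}(1-|\zeta|^2)^jd\zeta .
\]
We have $c_j\le Cj^{l/2}$. The degree of $\Psi_j$ is at most $2j$, and the sum of the moduli of its coefficients is at most $C^j$. On $\{|\zeta|\le1/2\}$, $\Psi_j$ is the convolution of $\Psi$ with an approximate identity, so it converges to $\Psi$ with all derivatives. On $\{2\delta\le|\zeta|\le1/2\}$, its derivatives of order at most $d$ are bounded by $Cj^{l/2}(1-\delta^2)^j$. Put $\psi_k=\Psi_j\circ\Phi$ with $j=\lceil k\log k\rceil$. Then
\begin{equation}\label{eq.psik}
\psi_k\to\psi\ \text{ in }C^d(K'),\qquad|\psi_k|_{C^d(K'\setminus\BB_\rho)}\le e^{-3k}\ \text{ for large }k .
\end{equation}

{\bf Step 2}. We localize the sensor. Let $\chi_0$ be a smooth function supported in $\BB_r$ and equal to $1$ near $\BB_\rho$, and put $h_k=\chi_0\psi_kg$. By \eqref{eq.psik}, $h_k\to\psi g$ in $H^{-d}$. Hence, for large $k$,
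\begin{equation}\label{eq.hk}
h_kB\in\cH_d(\BB_r),\qquad|\la h_k,1\ra|\ge\tfrac12|\la g,\psi\ra| .
\end{equation}
Since $M=bI$ in $O$, identity \eqref{eq.ad} shows that every element of $\sA(b)$ is a polynomial in $L$ and $M$. So $\{f_1,\dots,f_l\}$ is admissible on $K$, and Lemma \ref{lem.comb} applies to $D=\psi_k$. Write
\[
\la h_kB,z\ra=\la gB,\psi_kz\ra-\la gB,(1-\chi_0)\psi_kz\ra .
\]
By \eqref{eq.pair}, \eqref{eq.psik} and Lemma \ref{lem.ana}, the seminorm $[\,\cdot\,]_k$ of the last term is at most $Ck^{d+n}e^{-3k}\cE(t_0)$. Therefore, for large $k$,
\begin{equation}\label{eq.hkobs}
[\la h_kB,z\ra]_k\le e^{k^{1+\eta}}\cJ+2e^{-2k}\cE(t_0).
\end{equation}
By \eqref{eq.hk}, we may apply \eqref{eq.taylor} with $\pi=1$ and $h=h_\kappa$. Using \eqref{eq.hkobs} with $\kappa$ in place of $k$, we get
\[
\big[|z|_{L^2(\BB_r)}\big]_k\le\exp\big(2k^{(1+\eta)^2}\big)\cJ+3e^{-k}\cE(t_0).
\]
Since $\eta$ is arbitrary, replacing $k$ by $2k$ gives \eqref{eq.int}.
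\end{proof}

\section{Proof of the observability estimate}\label{sec.4}

We first pass from the ball $\BB_r$ to the whole domain, on a short time interval.

\begin{proposition}\label{prop.global}
Under the assumptions of Theorem \ref{thm.obs}, there is $s_1$ such that
\begin{equation}\label{eq.global}
\cE(t_0+4s^{-1/3})\le\exp(s^{9/8})\,\cJ+e^{-s}\cE(t_0)
\end{equation}
whenever $s\ge s_1$ and $T/2\le t_0\le3T/4-4s^{-1/3}$.
\end{proposition}

\begin{proof}
Take $\mu$ from Lemma \ref{lem.carl}, with $G_0$ the interior of $\BB_r$. Put
\[
c_0=\max|\mu|,\qquad\ell=s^{-1/3},\qquad k=(c_0+2)s .
\]
Let $\chi(t)$ be the continuous function that equals $0$ outside $(t_0+\ell,t_0+4\ell)$, equals $1$ on $[t_0+2\ell,t_0+3\ell]$, and is affine on the two remaining intervals. Set
\[
\vartheta=\frac{e^{k\chi}-1}{e^k-1},\qquad\text{so that}\qquad0\le\vartheta\le1,\quad|\vartheta'|\le\frac k\ell\big(\vartheta+2e^{-k}\big).
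\]
The process $\varphi=\vartheta z$ satisfies $d\varphi+A\varphi\,dt=F\,dt+H\,dW(t)$, with $F=\vartheta'z-P^\top\varphi$ and $H=-S^\top\varphi$. These processes vanish for $t\notin[t_0+\ell,t_0+4\ell]$, and
\begin{gather*}
|F|^2\le Cs^{8/3}\big(|\varphi|^2+e^{-2k}|z|^2\big),\\
\sum_{j=0}^ms^{3m-2j-1}|\nabla^jH|^2\le\frac Cs\sum_{j=0}^ms^{3m-2j}|\nabla^j\varphi|^2.
\end{gather*}
Apply Lemma \ref{lem.carl} to each component of $\varphi$ and add the results. Since $8/3<3m$, the terms containing $\varphi$ in these two bounds are absorbed for large $s$. Using $-c_0\le\mu\le0$ and \eqref{eq.energy}, we obtain
\[
s^{3m}e^{-2c_0s}\int_{t_0+2\ell}^{t_0+3\ell}\cE(t)^2dt\le Cs^{4m-1}\E\int_{t_0+\ell}^{t_0+4\ell}\!\!\int_{\BB_r}|z|^2dx\,dt+Cs^{8/3}e^{-2k}\cE(t_0)^2.
\]
By \eqref{eq.energy}, the integral on the left is at least $\ell\,\cE(t_0+4\ell)^2/C$. For large $s$ we have $(t_0+\ell,t_0+4\ell)\subset J_k$. So Theorem \ref{thm.int} with $\eta=1/9$ yields
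\[
\cE(t_0+4\ell)\le Cse^{c_0s}\Big(e^{k^{10/9}}\cJ+e^{-k}\cE(t_0)\Big).
\]
This implies \eqref{eq.global} for large $s$.
\end{proof}

We conclude by an iteration in the spirit of Lebeau and Robbiano \cite{LR} and Miller \cite{Mil}. Since the exponent of the cost in \eqref{eq.global} is superlinear in $s$, we let $s$ grow polynomially along the iteration.

\begin{proof}[Proof of Theorem \ref{thm.obs}]
Put $t_j=T/2+4\sum_{i\ge j}i^{-4/3}$ for $j\ge1$. Fix $j_0$ with $j_0^4\ge s_1$ and $t_{j_0}\le3T/4$. Taking $s=j^4$ and $t_0=t_{j+1}$ in \eqref{eq.global}, we get
\[
\cE(t_j)\le\exp(j^{9/2})\,\cJ+\exp(-j^4)\,\cE(t_{j+1}),\qquad j\ge j_0 .
\]
The function $\cE$ is bounded on $[0,T]$. Hence iteration gives
\[
\cE(t_{j_0})\le\cJ\sum_{j\ge j_0}\exp\Big(j^{9/2}-\sum_{j_0\le i<j}i^4\Big).
\]
The series converges, because $\sum_{j_0\le i<j}i^4\sim j^5/5$. By \eqref{eq.energy}, we conclude that $\cE(T)\le C\cJ$.
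\end{proof}

\section{Proof of the null controllability}\label{sec.5}

\begin{proof}[Proof of Theorem \ref{thm.main}]
(i) Fix $y^T$. As $z$ runs over the solutions of \eqref{eq.adj}, the processes $\la gB,z\ra$ form a subspace of $L^2_\F(T/2,T;\R)$. By Theorem \ref{thm.obs}, the map
\[
\la gB,z\ra\longmapsto\E\,(y^T,z(T))_{L^2(G)}
\]
is a well defined bounded linear functional on this subspace. By the Hahn--Banach and Riesz theorems, it is represented by some $u\in L^2_\F(T/2,T;\R)$. Extend $u$ by zero to $(0,T/2)$. Then \eqref{eq.dual} gives $(y(0),z^0)_{L^2(G)}=0$ for every $z^0$, that is, $y(0)=0$.

(ii) Let $V$ be a proper subspace of $\R^N$ that contains $B$ and is invariant under $P(x)$ and $S(x)$ for all $x\in G$. Then $V^\perp\ne\{0\}$ is invariant under the transposed matrices. Take $0\neq z^0\in L^2(G;V^\perp)$. By uniqueness, the solution $z$ of \eqref{eq.adj} takes its values in $V^\perp$, so $B\cdot z=0$ in $Q$. Moreover, $\E z(T)=e^{-TL}z^0\ne0$, because $-L$ generates an analytic semigroup. Choose $y^T=z(T)$. For any scalar or distributed control acting in the direction $B$, the control term in the duality identity vanishes. Hence $(y(0),z^0)_{L^2(G)}=\cE(T)^2>0$, and $y(0)\ne0$.
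\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.muntz}]
We reduce to the classical moment argument; see \cite{AI,FR}. Let $\{\phi_j\}$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. The processes
\[
z_j(t)=e^{-\lambda_jt}Z(t)\phi_j,\qquad Z(t)=\exp\big(-Pt-SW(t)-S^2t/2\big),
\]
solve \eqref{eq.adj}. Suppose that \eqref{eq.sys} is null controllable, and let $u_i$ be a control for $y^T=z_i(T)$. By \eqref{eq.dual},
\[
\la gB,\phi_j\ra\int_0^Te^{-\lambda_jt}\,\E[u_i(t)Z(t)]\,dt=\delta_{ij}\,e^{-2\lambda_iT}\,\E Z(T)^2,\qquad i,j\ge1 .
\]
Taking $i=j$ shows that $\la gB,\phi_j\ra\ne0$ for all $j$. It follows that $\{e^{-\lambda_jt}\}$ has a biorthogonal family in $L^2(0,T)$. So the $\lambda_j$ are distinct, and M\"untz's theorem \cite{BE} gives $\sum_j1/\lambda_j<\infty$. On the other hand, Weyl's bound gives $\lambda_j\le Cj^{2m/n}\le Cj$, which is a contradiction.
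\end{proof}

\appendix

\section{Proof of Lemma \ref{lem.ana}}\label{app.A}

We use the classical method of nested domains. Choose $\rho>0$ so that the closed $2\rho$-neighborhood of $K$ lies in $O$. Put $\bar k=k+n$. For $0\le j\le\bar k$, let
\[
U_j=\{x:\dist(x,K)<\rho(2-j/\bar k)\},\qquad Q_j=(t_0+j/\bar k^2,\,T)\times U_j,
\]
and write $\|\cdot\|_j$ for the norm of $L^2(\Omega\times Q_j)$.

{\bf Step 1}. Let $j<\bar k$, and let $v$ be a spatial derivative of $z$ satisfying $dv+Av\,dt=F\,dt+H\,dW(t)$ in $Q_j$. Suppose that $\Theta=\|v\|_j+\|F\|_j+\|H\|_j$ is finite. We claim that
\begin{equation}\label{eq.cacc}
\|\nabla v\|_{j+1}\le Ck\Theta,
\end{equation}
with $C$ depending only on $n$ and $\rho$.

Choose a smooth function $0\le\zeta(t,x)\le1$ that equals $1$ on $Q_{j+1}$, vanishes for $t\le t_0+j/\bar k^2$ and for $x$ outside a compact subset of $U_j$, and satisfies
\[
|\nabla\zeta|\le Ck,\qquad|\nabla^2\zeta|+|\zeta_t|\le Ck^2 .
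\]
Mollification in $x$ commutes with $A$, and \eqref{eq.cacc} is stable under weak limits. So we may assume that $v$ is smooth in $x$. We apply It\^o's formula to $\int\zeta^{2m}|v|^2dx$ and drop the nonnegative term at $t=T$. This gives
\begin{equation}\label{eq.A1}
\E\int_{Q_j}\zeta^{2m}v\cdot Av\,dx\,dt\le Ck^2\Theta^2.
\end{equation}
Integration by parts gives
\begin{equation}\label{eq.A2}
\|\zeta\nabla v\|_j^2=-\E\int_{Q_j}\zeta^2v\cdot\Delta v\,dx\,dt+\frac12\,\E\int_{Q_j}\Delta(\zeta^2)|v|^2dx\,dt .
\end{equation}
For $m=1$, these two relations prove \eqref{eq.cacc}.

For $m=2$, put $a_1=\|\zeta\nabla v\|_j$ and $a_2=\|\zeta^2\Delta v\|_j$. We have
\[
|\Delta(\zeta^4v)-\zeta^4\Delta v|\le C\zeta^2\big(k\zeta|\nabla v|+k^2|v|\big).
\]
Thus \eqref{eq.A1} yields $a_2^2\le Ca_2(ka_1+k^2\Theta)+Ck^2\Theta^2$, and so $a_2\le C(ka_1+k^2\Theta)$. Then \eqref{eq.A2} gives
\[
a_1^2\le a_2\Theta+Ck^2\Theta^2\le Cka_1\Theta+Ck^2\Theta^2 .
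\]
Hence $a_1\le Ck\Theta$, which proves \eqref{eq.cacc}.

{\bf Step 2}. Let $\mathcal N_j=\max_{|\alpha|=j}\|\partial^\alpha z\|_j$. By (H1), there is $C_2$ such that $|\partial^\beta P|+|\partial^\beta S|\le C_2^{|\beta|+1}|\beta|!$ on $U_0$. For $|\alpha|=j<\bar k$, we apply \eqref{eq.cacc} with
\[
v=\partial^\alpha z,\qquad F=-\partial^\alpha(P^\top z),\qquad H=-\partial^\alpha(S^\top z).
\]
Since $\sum_{\beta\le\alpha,\,|\beta|=i}\binom\alpha\beta\,i!=\binom ji\,i!\le\bar k^i$, the Leibniz rule gives
\[
\mathcal N_{j+1}\le C_3\bar k\sum_{i=0}^j(C_2\bar k)^i\mathcal N_{j-i},
\]
with $C_3$ independent of $T$. Put $C_4=2\max\{C_2,C_3\}$. By induction, all the $\mathcal N_j$ are finite and
\[
\mathcal N_j\le(C_4\bar k)^j\mathcal N_0,\qquad0\le j\le\bar k .
\]
By \eqref{eq.energy}, $\mathcal N_0\le C\cE(t_0)$. Finally, $t_0+1/\bar k\le t_0+1/k$, and the Sobolev embedding on balls of radius $\rho$ gives
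\[
\sup_K|\partial^\alpha z|\le C\sum_{|\beta|\le n}|\partial^{\alpha+\beta}z|_{L^2(U_{\bar k})}.
\]
The lemma follows, because $\bar k\le(n+1)k$. \qed

\section{Proof of Proposition \ref{prop.gen}}

For a smooth function $b$, define
\[
b^{[0]}=b,\qquad b^{[j+1]}=(\nabla b\cdot\nabla b)^{m-1}\,\nabla b\cdot\nabla b^{[j]}.
\]
If $f\in\sA(b)$, the polynomial $\theta\mapsto(\nabla(b+\theta f)\cdot\nabla(b+\theta f))^m$, $\theta\in\R$, takes its values in $\sA(b)$. Hence its coefficient of degree one lies in $\sA(b)$. This shows that all the $b^{[j]}$ belong to $\sA(b)$. In particular, the bracket condition holds at $x_0$ if
\[
\Jac(b):=\det\big(\nabla b^{[0]},\dots,\nabla b^{[n-1]}\big)(x_0)\ne0 .
\]
The quantity $\Jac(b)$ is a polynomial in the derivatives of $b$ at $x_0$ of orders $1$ to $n$.

(i) Put $\sigma_l=\sum_{j=1}^nj^lx_j^2$. Then $b=\sigma_1$ and $\nabla b\cdot\nabla\sigma_l=4\sigma_{l+1}$. Hence $b^{[1]}=(4\sigma_2)^m$. By induction, for $j\ge2$,
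\[
b^{[j]}=c_j\,\sigma_2^{j(m-1)}\sigma_{j+1}+\text{a polynomial in }\sigma_2,\dots,\sigma_j,\qquad c_j>0 .
\]
On $(0,\infty)^n$ we have $\sigma_2>0$. So $\sigma_1,\dots,\sigma_n$ can be recovered successively as smooth functions of $b^{[0]},\dots,b^{[n-1]}$. Inverting a Vandermonde matrix, we recover $x_1^2,\dots,x_n^2$, and hence $x$. Thus $(b^{[0]},\dots,b^{[n-1]})$ is an injective immersion of $(0,\infty)^n$, which proves (i). By translation, it also follows that $\Jac$ is not the zero polynomial.

(ii) Consider the complex matrix polynomials $S$ of degree at most $n$ for which $S(x_0)$ has simple eigenvalues. They form the complement of the zero set of a nonzero polynomial, and hence a connected open set. By the implicit function theorem, the eigenvalues $b_1,\dots,b_N$ of $S$ are analytic near $x_0$, and their Taylor coefficients depend locally holomorphically on $S$. Therefore
\[
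\det\big(B,S(x_0)B,\dots,S(x_0)^{N-1}B\big)\cdot\prod_{i=1}^N\Jac(b_i)
\]
is a well defined holomorphic function on this set.

The first factor is not identically zero, since $B\ne0$. Neither is the second: take $S=\operatorname{diag}(b+1,\dots,b+N)$ with $\Jac(b)\ne0$. So the function is defined and nonzero on an open set of real polynomials of full measure. Now let $S$ be analytic. The derivatives of order at most $n$ of its simple eigenvalues at $x_0$ depend only on its Taylor polynomial of degree $n$. If this polynomial lies in the above set, then the second factor gives (H2) and the first gives \eqref{K}.

(iii) By compactness, the two properties hold if and only if there are a ball around $x_0$ and finitely many elements of $\sA(b)$ such that $n$ of them are coordinates on the ball, and together they separate $x_0$ from the points of $\overline G$ outside the open ball. These elements are fixed polynomials in $b$ and its derivatives. Hence the properties persist under small perturbations of $b$ in $C^\infty(\overline G)$.

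To prove density, we may start from a function $b$ with $\Jac(b)\ne0$. In particular, $v=\nabla b(x_0)\ne0$. Fix $j\ge n+1$. By induction,
\[
b^{[j]}=2m|\nabla b|^{(2m-2)j}\,\nabla^jb\,[\nabla b,\dots,\nabla b]+\text{a polynomial in derivatives of $b$ of order less than $j$}.
\]
Choose $\beta\in C_0^\infty(\{|x|<1\})$ equal to $(v\cdot x)^j$ near $0$, and put
\[
b_\varepsilon(x)=b(x)+\varepsilon^{j-1/2}\beta\big((x-x_0)/\varepsilon\big).
\]
As $\varepsilon\to0$, we have $b_\varepsilon\to b$ in $C^{j-1}(\overline G)$. Since $j-1\ge n$, the functions $b_\varepsilon^{[0]},\dots,b_\varepsilon^{[n-1]}$ are coordinates on a fixed ball around $x_0$ for small $\varepsilon$. Outside this ball, $b_\varepsilon^{[j]}=b^{[j]}$ is bounded independently of $\varepsilon$, while $b_\varepsilon^{[j]}(x_0)\to+\infty$. Thus $b_\varepsilon$ has both properties for small $\varepsilon$. Since $j$ can be taken arbitrarily large, density in $C^\infty(\overline G)$ follows. \qed

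\begin{thebibliography}{99}

\bibitem{AKBGT} F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, Recent results on the controllability of linear coupled parabolic problems: a survey, \emph{Math. Control Relat. Fields} 1 (2011), 267--306.

\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Families of Exponentials: The Method of Moments in Controllability Problems for Distributed Parameter Systems}, Cambridge University Press, 1995.

\bibitem{BRT} V. Barbu, A. R\u a\c scanu and G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, \emph{Appl. Math. Optim.} 47 (2003), 97--120.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{Dol} S. Dolecki, Observability for the one-dimensional heat equation, \emph{Studia Math.} 48 (1973), 291--305.

\bibitem{DN} A. Duca and V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, arXiv:2101.12103.

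\bibitem{Fad} M. Fadili, A noncommutative Kalman condition for null controllability of backward stochastic parabolic systems, arXiv:2608.01836.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LiLu} H. Li and Q. L\"u, Null controllability for some systems of two backward stochastic heat equations with one control force, \emph{Chinese Ann. Math. Ser. B} 33 (2012), 909--920.

\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 823--839.

\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

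\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{Mil} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{Nor} J. Norris, Simplified Malliavin calculus, in \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, Springer, 1986, 101--130.

\bibitem{Oco} D. Ocone, Stochastic calculus of variations for stochastic partial differential equations, \emph{J. Funct. Anal.} 79 (1988), 288--331.

\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

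\bibitem{Wang} Y. Wang, Null controllability for stochastic coupled systems of fourth order parabolic equations, arXiv:2311.18556.

\end{thebibliography}

\end{document}
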